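\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Oc}{\mathcal{O}}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\hub}{hub}
\DeclareMathOperator{\sign}{sign}

\title{Value-Function-Free Bilevel Methods Beyond Strong Convexity:\\ Envelope Theorem, Critical Exponent, and Optimal Error Floor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Value-function-free methods for bilevel optimization ignore the response of the lower level when they update the upper-level variable. For a strongly convex lower level and a $(\delta,\alpha)$-flat upper level, this causes an error floor that more expensive methods can remove. We show that the trade-off disappears once the lower level is degenerate. Let the lower-level objective, possibly nonconvex, grow with order $\theta\ge2$ away from its minimizers, and let $2\le\alpha\le\theta$; the case $\alpha<2$ reduces to $\alpha=2$. We prove an envelope theorem that justifies dropping the implicit gradient when $\theta<2\alpha$. This threshold is exact: at $\theta=2\alpha$, the full upper-level gradient can vanish at every lower-level solution while the hyperobjective has slope one. Below the threshold, under convexity or a {\L}ojasiewicz inequality, the single-loop PBGD-Free method reaches accuracy $\Oc(\delta^{2/\theta-1/\alpha})$ in a number of steps independent of the dimension. Our main result is that, for every $\theta>2$, this accuracy is optimal among \emph{all} dimension-free algorithms. The lower bound allows randomization, exact lower-level solutions and exact hypergradients. It holds for uniformly convex lower levels and for Goldstein stationarity at unit radius. In particular, without flatness, no growth order larger than two admits a dimension-free guarantee.

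\medskip\noindent\textbf{Keywords:} Bilevel optimization $\cdot$ Flatness $\cdot$ Envelope theorem $\cdot$ Oracle complexity
\end{abstract}

\section{Introduction}

Bilevel optimization (BLO) is a standard model for hyperparameter selection, meta-learning \cite{franceschi}, and the fine-tuning of language models \cite{source}. The variables in these applications are very high-dimensional, so useful guarantees cannot depend on the dimension. We study
\begin{equation}\label{eq:blo}
\min_{x\in\R^{d_x}}\ \phi(x):=\inf_{y\in S_g(x)}f(x,y),\qquad S_g(x):=\arg\min_{y\in\Y}g(x,y),
\end{equation}
where $f$ and $g$ are the upper-level (UL) and lower-level (LL) objectives and $\Y\subseteq\R^{d_y}$. The LL value function is $v(x):=\min_{y\in\Y}g(x,y)$.

The costly part of $\nabla\phi$ is the implicit term, which accounts for the motion of $S_g(x)$. Implicit gradient methods compute it from second derivatives \cite{ghadimi}. Penalty methods approximate it by differentiating $F_\gamma(x):=\min_{y\in\Y}\{f(x,y)+\gamma(g(x,y)-v(x))\}$, which requires two LL solves \cite{shen,kwon,cxz}.

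Jiang, Xiao, Chen and Chen \cite{source,beyond} proposed to drop this term. Their algorithm, PBGD-Free, alternates one LL step with one step along $-\nabla_xf$. They call $f$ \emph{$(\delta,\alpha)$-flat} if moving $y$ a distance $D$ from the LL solution changes $f$ by at most $\Oc(D^\alpha)+\delta$. Under flatness and LL strong convexity or the Polyak--{\L}ojasiewicz (PL) condition, they obtain convergence up to an error floor $\delta^{1-1/\alpha}$ in gradient norm.

Those LL assumptions are also the ones under which penalty methods have no floor. PBGD-Free therefore appears as a cheap substitute for a more accurate method. Its update never inverts the LL Hessian, however, so it remains meaningful for degenerate lower levels, where the implicit gradient may not exist. This raises two questions. How much degeneracy can flatness compensate for? And in the degenerate regime, can value functions or hypergradients still improve the accuracy? We answer both.

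\subsection{Main contributions}

Let $\theta\ge2$ be the LL growth order, so that $g(x,y)-v(x)\gtrsim d_{S_g(x)}(y)^\theta$ near $S_g(x)$. Strong convexity and PL correspond to $\theta=2$. For $1<\alpha\le\theta$, define
\begin{equation}\label{eq:floor}
\kappa:=\begin{cases}(1-\frac1\alpha)(\frac4\theta-1),&\alpha\le2,\\[2pt] \frac2\theta-\frac1\alpha,&\alpha\ge2,\end{cases}
\qquad
\epsilon_*:=\begin{cases}\delta^\kappa,&\kappa>0,\\ 1,&\kappa\le0.\end{cases}
\end{equation}
Thus $\kappa>0$ exactly when $\theta<2\max\{\alpha,2\}$.

\textsf{\textbf{C1)} An envelope theorem for flat problems.} If $\kappa>0$, then $\nabla_xf$ at any LL solution gives a first-order expansion of $\phi$ up to an additive error $\Oc(\epsilon_*^\theta)$ (Theorem~\ref{thm:env}). No LL convexity or uniqueness is needed. A version for arbitrary lower levels is given in Proposition~\ref{prop:any}.

\textsf{\textbf{C2)} The exponent is sharp.} If $\kappa\le0$, the expansion fails even for $\delta=0$ and a uniformly convex LL (Theorem~\ref{thm:whitney}). For the range of $\alpha$ considered in \cite{source}, quartic growth is the critical case.

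\textsf{\textbf{C3)} PBGD-Free reaches accuracy $\Oc(\epsilon_*)$.} With a normalized UL step, the single-loop method reaches any accuracy $\epsilon\gtrsim\epsilon_*$ in $\Oc(\epsilon^{2-2\theta})$ iterations (Theorem~\ref{thm:alg}). At $\theta=2$, these are the rate and the floor of \cite{source}.

\textsf{\textbf{C4)} No dimension-free algorithm does better.} For every $\theta>2$, reaching accuracy $c\,\epsilon_*$ requires a number of queries that grows polynomially with the dimension, even when each query returns exact hypergradients (Theorem~\ref{thm:lower}). Hence the best dimension-free accuracy is $\Theta(\epsilon_*)$, and a method that never evaluates $\nabla_xg$ attains it. Table~\ref{tab} summarizes the regimes.

\begin{table}[t]
\centering\small
\begin{tabular}{l|l|l|l}
\hline\hline
\textbf{LL growth order}&\textbf{$\nabla\phi=\nabla_xf$ if $\delta=0$}&\textbf{PBGD-Free floor}&\textbf{Best dimension-free floor}\\
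\hline\hline
$\theta=2$&yes&$\Oc(\delta^{1-1/\alpha})$ \cite{source,beyond}&$0$ (Remark~\ref{rem:two})\\
$2<\theta<2\bar\alpha$&yes (Thm.~\ref{thm:env})&$\Oc(\delta^\kappa)$ (Thm.~\ref{thm:alg})&$\Theta(\delta^\kappa)$ (Thms.~\ref{thm:alg}, \ref{thm:lower})\\
$\theta\ge2\bar\alpha$&no (Thm.~\ref{thm:whitney})&$\Omega(1)$ (Thm.~\ref{thm:whitney})&$\Omega(1)$ for all $\delta>0$ (Thm.~\ref{thm:lower})\\
\hline\hline
\end{tabular}
\caption{The three regimes, with $\bar\alpha=\max\{\alpha,2\}$. Accuracy is measured without squaring, whereas \cite{source} reports squared norms.}\label{tab}
\end{table}

\subsection{Prior art}

\noindent\textbf{BLO beyond strong convexity.} Most finite-time results assume PL or a comparable error bound \cite{shen,kwon,cxz,beyond}, so that $\theta=2$. The closest positive result for $\theta>2$ is due to Wu, Gong, Hao and Liu \cite{wu}. They treat uniformly convex lower levels under additional differentiability assumptions that yield an implicit gradient formula. Theorem~\ref{thm:lower} shows that uniform convexity and Lipschitz gradients alone cannot give a dimension-free guarantee.

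\noindent\textbf{Lower bounds.} Chen, Xu and Zhang \cite{cxz} showed that zero-respecting algorithms can stall when the LL is merely convex. Bolte et al.\ \cite{bolte} proved geometric hardness results for general bilevel programs, and \cite{cjz} bounds the dependence on the condition number under strong convexity. Our bound fixes the growth order and its constant, allows any $\theta>2$, and identifies the accuracy at which tractability ends. For Lipschitz objectives, Goldstein stationarity has dimension-free complexity \cite{zhang,davis,kornowski}, so our instances must have a large Lipschitz constant. We use the monotone chain of Carmon et al.\ \cite{carmon}. Hiding a descent direction behind a thin slab is an idea from Kornowski and Shamir \cite{ks}.

\noindent\textbf{Envelope theorems.} The theorems of Danskin \cite{danskin} and of Milgrom and Segal \cite{milgrom} concern $f=\pm g$. Our proof sums errors over a partition, as in Young integration \cite{young}. The obstruction at the critical exponent is Whitney's function that is nonconstant on an arc of critical points \cite{whitney,norton}. We realize such an arc as the solution path of a uniformly convex problem.

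\subsection{Notations and general preliminaries}

The norm is Euclidean, $B(x,\rho)$ is the closed ball, and $d_S(y)$ is the distance from $y$ to $S$. We write
\[
\E(x,y):=g(x,y)-v(x),\qquad \theta':=\frac{\theta}{\theta-1},\qquad \omega(D):=\min\{D^\theta,D^2\}.
\]
The positive constants $c,C$ may change from line to line. They depend only on $\theta,\alpha$ and the constants $L,\mu$ of Sec.~\ref{sec:prelim}; in the constructions they depend only on $\theta,\alpha$.

Fix a smooth even function $\beta$ that equals $1$ on $[-1,1]$, vanishes outside $(-2,2)$, and is nonincreasing on $\R_+$. For $A>0$, let
\[
\chi_A(t):=\int_0^t\beta(r/A)\,dr,\qquad \clip_A:=\Proj_{[-A,A]},\qquad \hub_A(t):=\int_0^t\clip_A(r)\,dr.
\]
The function $\chi_A$ is nondecreasing, is the identity on $[-A,A]$, and satisfies $|\chi_A|\le2A$.

Since $\phi$ need not be Lipschitz, we define stationarity through function values.

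\begin{definition}[Goldstein measure]\label{def:G}
$\G_\rho(x)$ is the supremum of all $e\ge0$ for which some unit vector $u$ satisfies $\phi(x'+tu)\ge\phi(x')+et$ whenever $t\ge0$ and $x',x'+tu\in B(x,\rho)$. If there is no such $e$, then $\G_\rho(x):=0$.
\end{definition}

For locally Lipschitz $\phi$, separation and the mean value theorem show that this is the usual Goldstein measure \cite{zhang}: the distance from $0$ to the convex hull of the Clarke subgradients on the open ball. It is nonincreasing in $\rho$. Also, $\G_\rho(x)\le\epsilon$ whenever $|\phi-\phi(x)|\le\epsilon\rho$ on $B(x,\rho)$.

\begin{lemma}[Assouad and Whitney]\label{lem:AW}
Let $\theta\ge4$. There are an integer $m_0$, a curve $\zeta:[-8,8]\to\R^{m_0}$ with $\zeta(0)=0$, and a bounded function $W:\R^{m_0}\to\R$ with bounded Lipschitz gradient such that, for all $t,t',u$,
\[
\|\zeta(t)-\zeta(t')\|^\theta\le C|t-t'|^2,\qquad |W(u)-t|\le C\|u-\zeta(t)\|^{\theta/2}.
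\]
\end{lemma}
\begin{proof}
By \cite{assouad}, an interval with the metric $|t-t'|^{2/\theta}$ has a bi-Lipschitz embedding $\zeta$ into a Euclidean space. Hence $|t-t'|\le C\|\zeta(t)-\zeta(t')\|^{\theta/2}$. The jet with value $t$ and zero derivatives at $\zeta(t)$ therefore belongs to the class $\mathrm{Lip}(\theta/2)$ on the curve. Whitney's theorem \cite[Ch.~VI, Thm.~4]{stein} extends it to a function in $\mathrm{Lip}(\theta/2)$ on $\R^{m_0}$. Since $\theta/2\ge2$, this extension has the stated properties.
\end{proof}

\section{Preliminaries of Flat Bilevel Problems}\label{sec:prelim}

Fix $L\ge1$, $\mu\in(0,1]$, $\theta\ge2$, $\alpha\in(1,\theta]$ and $\delta\in[0,1]$. The following conditions are required for all $x\in\R^{d_x}$ and $y\in\Y$.

\begin{assumption}[Smoothness]\label{A1}
$\Y$ is closed and convex, $S_g(x)\ne\emptyset$, the gradients $\nabla f,\nabla g$ are $L$-Lipschitz on $\R^{d_x}\times\Y$, and $\|\nabla_yf\|\le L$.
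\end{assumption}

\begin{assumption}[Lower level]\label{A2}
\textup{(1)} $\E(x,y)\ge\mu\,\omega(d_{S_g(x)}(y))$, and \textup{(2)}
\[
\mathcal D(x,y):=\max_{y'\in\Y}\Big\{\langle\nabla_yg(x,y),y-y'\rangle-\tfrac L2\|y'-y\|^2\Big\}\ge\mu\min\{\E(x,y),1\}^{2-2/\theta}.
\]
\end{assumption}

\begin{assumption}[Flatness]\label{A3}
$|f(x,y)-\phi(x)|\le L\,d_{S_g(x)}(y)^\alpha+\delta$.
\end{assumption}

Assumption~\ref{A2}(2) is a {\L}ojasiewicz version of the proximal PL condition \cite{karimi}. It is used only to analyze the algorithm. Assumption~\ref{A3} is the flatness condition of \cite[Def.~11]{source} when $S_g(x)$ is a singleton. Otherwise it also asks that $f$ be constant on $S_g(x)$ up to $\delta$.

We call $g(x,\cdot)$ \emph{uniformly convex of order $\theta$} if $g(x,y')\ge g(x,y)+\langle\nabla_yg(x,y),y'-y\rangle+\mu\|y'-y\|^\theta$ on $\Y$. This implies Assumption~\ref{A2}(1), and then (2) follows from the next lemma.

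\begin{lemma}\label{lem:cvx}
If $g(x,\cdot)$ is convex, then Assumption~\ref{A2}(1) implies Assumption~\ref{A2}(2), with a possibly smaller constant.
\end{lemma}
\begin{proof}
Let $\bar y\in S_g(x)$ be nearest to $y$, and suppose $D:=\|y-\bar y\|>0$. Take $y'=y+t(\bar y-y)$ with $t=\min\{1,\E/(LD^2)\}$. Convexity gives $\mathcal D\ge\frac12\min\{\E,\E^2/(LD^2)\}$. Growth gives $D^2\le C\max\{\E^{2/\theta},\E\}$, and the claim follows.
\end{proof}

Smoothness of $f$ upgrades every flatness exponent $\alpha<2$ to $2$.

\begin{lemma}\label{lem:up}
Suppose Assumption~\ref{A1} holds, $\alpha<2$, and $\bar\delta:=\delta^{2-2/\alpha}$. Then Assumption~\ref{A3} implies
\begin{equation}\label{eq:two}
|f(x,y)-\phi(x)|\le C\big(d_{S_g(x)}(y)^2+\bar\delta\big).
\end{equation}
Conversely, suppose $\Y$ has diameter at most $C$, and $S_g(x)=\{\bar y\}$ with $B(\bar y,1)\subseteq\Y$. Then \eqref{eq:two} implies $|f(x,y)-\phi(x)|\le C(\|y-\bar y\|^\alpha+\delta)$.
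\end{lemma}
\begin{proof}
Assume $\delta>0$; the case $\delta=0$ follows by taking a limit. Let $\bar y\in S_g(x)$ be nearest to $y$, and put $D=\|y-\bar y\|$ and $a=\delta^{1/\alpha}$. If $D\le a$, the left side of \eqref{eq:two} is at most $C\delta\le C\bar\delta$. Otherwise, put $e=(y-\bar y)/D$. Flatness at $\bar y$ and $\bar y+ae$ gives
\[
|\langle\nabla_yf(x,\bar y),e\rangle|\le C\delta/a+La/2\le C\bar\delta^{1/2},
\]
and Taylor's inequality gives \eqref{eq:two}.

For the converse, testing \eqref{eq:two} at distance $\bar\delta^{1/2}$ gives $\|\nabla_yf(x,\bar y)\|\le C\bar\delta^{1/2}$. Now use Taylor's inequality, $\bar\delta^{1/2}D\le D^\alpha+\delta$, and $D^2\le CD^\alpha$.
\end{proof}

Replacing $(\delta,\alpha)$ by $(\bar\delta,2)$ does not change $\epsilon_*$. In the proofs of Theorems~\ref{thm:env} and~\ref{thm:lower} we may therefore assume $2\le\alpha\le\theta$. We also need a stability estimate of a standard type \cite[Sec.~4.4]{bonnans}.

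\begin{lemma}\label{lem:stab}
Under Assumptions~\ref{A1} and~\ref{A2}(1),
\begin{equation}\label{eq:stab}
\E(x',y)\le\E(x,y)+L\|x'-x\|\,d_{S_g(x')}(y).
\end{equation}
If $\tau\in(0,1]$, $\E(x,y)\le\tau^\theta$ and $\|x'-x\|\le\tau^{\theta-1}$, then $d_{S_g(x')}(y)\le C\tau$.
\end{lemma}
\begin{proof}
Let $y'\in S_g(x')$ be nearest to $y$, and put $D=\|y-y'\|$. Since $v(x)\le g(x,y')$,
\[
\E(x',y)-\E(x,y)\le[g(x',y)-g(x,y)]-[g(x',y')-g(x,y')]\le L\|x'-x\|D.
\]
For the second claim, growth gives $\mu\,\omega(D)\le\tau^\theta+L\tau^{\theta-1}D$. If $D\ge\tau$, this yields $\min\{D^{\theta-1},D\}\le C\tau^{\theta-1}$, so $D\le C\tau$.
\end{proof}

\section{An Envelope Theorem under Flatness}

\subsection{The partial gradient is an inexact hypergradient}

\textbf{Technical challenge.} By Lemma~\ref{lem:stab}, the solution map is H\"older continuous with exponent $1/(\theta-1)$, and this cannot be improved in general. Inserting this bound into Assumption~\ref{A3} makes the implicit term negligible only if $\alpha>\theta-1$. To reach $\alpha>\theta/2$, we show that the worst-case H\"older increment cannot occur on many pieces of one segment.

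\begin{theorem}[Envelope theorem]\label{thm:env}
Suppose Assumptions~\ref{A1}, \ref{A2}(1) and~\ref{A3} hold, and $\kappa>0$. For all $y\in S_g(x)$ and $\|x'-x\|\le1$,
\begin{equation}\label{eq:env}
\big|\phi(x')-\phi(x)-\langle\nabla_xf(x,y),x'-x\rangle\big|\le C\big(\|x'-x\|^{\theta'}+\epsilon_*^\theta\big).
\end{equation}
In particular, if $\delta=0$, then $\phi$ is differentiable and $\nabla\phi(x)=\nabla_xf(x,y)$ for every $y\in S_g(x)$.
\end{theorem}
\begin{proof}
Write $r=\|x'-x\|=\tau^{\theta-1}>0$, so that $r\le\tau$ and $r\tau=\tau^\theta=r^{\theta'}$. Fix $n\ge1$ and put $x_i=x+\frac in(x'-x)$. Let $y_i\in S_g(x_i)$ be nearest to $y$. Lemma~\ref{lem:stab} gives $\|y_i-y\|\le C\tau$.

Set $p_i=\langle\nabla_xg(x_i,y_i),x'-x\rangle$. By smoothness in $x$,
\begin{align*}
\E(x_{i+1},y_i)+\E(x_i,y_{i+1})&=[g(x_{i+1},y_i)-g(x_i,y_i)]+[g(x_i,y_{i+1})-g(x_{i+1},y_{i+1})]\\
&\le\frac{p_i-p_{i+1}}n+\frac{Lr^2}{n^2}.
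\end{align*}
Both gaps are nonnegative and the right side telescopes. Hence
\begin{equation}\label{eq:tele}
\sum_{i=0}^{n-1}\E(x_{i+1},y_i)\le\frac{p_0-p_n+Lr^2}{n}.
\end{equation}
The numerator is at most $Cr\tau=C\tau^\theta$. The distances $D_i:=d_{S_g(x_{i+1})}(y_i)$ are at most $C$, so growth gives $\sum_iD_i^\theta\le C\tau^\theta/n$. By H\"older's inequality,
\[
\sum_iD_i^\alpha\le C\tau^\alpha n^{1-2\alpha/\theta}.
\]

Flatness shows that $\phi(x_{i+1})-\phi(x_i)$ differs from $f(x_{i+1},y_i)-f(x_i,y_i)$ by at most $C(D_i^\alpha+\delta)$. The latter differs from $\frac1n\langle\nabla_xf(x,y),x'-x\rangle$ by at most $Cr\tau/n$. Summing over $i$ bounds the left side of \eqref{eq:env} by
\[
C\big(\tau^\theta+\tau^\alpha n^{1-2\alpha/\theta}+n\delta\big).
\]
The exponent of $n$ in the middle term is negative. If $\delta=0$, let $n\to\infty$. Otherwise take $n=\lceil n_0\rceil$ with $n_0=(\tau\delta^{-1/\alpha})^{\theta/2}$. The last two terms then sum to at most $2n_0\delta+\delta$. Finally, $n_0\delta=(\tau\epsilon_*)^{\theta/2}\le\tau^\theta+\epsilon_*^\theta$, and $\delta\le\epsilon_*^\theta$ because $\theta\kappa=2-\theta/\alpha\le1$.
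\end{proof}

\textbf{Technical insight.} Inequality \eqref{eq:tele} uses no structure in $y$. What matters is how the UL error compares with the LL gap, and the critical power is $1/2$. The next statement therefore applies to any lower level, including discrete ones. The classical case $f=\pm g$ has $q=1$.

\begin{proposition}\label{prop:any}
Let $\Y$ be any set, with $S_g(x)\neq\emptyset$ for all $x$. Suppose $\nabla_xf(\cdot,y)$ and $\nabla_xg(\cdot,y)$ are bounded by $L$ and $L$-Lipschitz for every $y$. Suppose also that $|f(x,y)-\phi(x)|\le L\,\E(x,y)^q$ for some $q\in(\frac12,1]$. Then $\phi$ is $L$-Lipschitz, and for almost every $x$ we have $\nabla\phi(x)=\nabla_xf(x,y)$ for all $y\in S_g(x)$.
\end{proposition}
\begin{proof}
Inequality \eqref{eq:tele} holds for arbitrary $y_i\in S_g(x_i)$, and its right side is $\Oc(1/n)$. Summing as above gives $|\phi(x')-\phi(x)|\le L\|x'-x\|+\Oc(n^{1-2q})$. Letting $n\to\infty$ proves the first claim.

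The function $v-\frac L2\|\cdot\|^2$ is concave. By Alexandrov's theorem, $v$ has a second-order expansion at almost every $x$. Fix such an $x$ and $y\in S_g(x)$. The function $\E(\cdot,y)$ attains its minimum $0$ at $x$, so $\E(x+e,y)=\Oc(\|e\|^2)$. Therefore $\phi(x+e)-f(x+e,y)=\Oc(\|e\|^{2q})=o(\|e\|)$.
\end{proof}

\subsection{Negative result at the critical exponent}

To construct lower levels with a prescribed solution path, we use an interpolation lemma. Its proof adapts the extension formula of Azagra, Le Gruyer and Mudarra \cite{azagra} and is deferred to Appendix~\ref{app:interp}.

\begin{lemma}\label{lem:interp}
Let $b>0$, and let $(y_p,G_p,\psi_p)$ be a nonempty family in $\R^n\times\R^n\times\R$ such that, for all $p,q$,
\begin{equation}\label{eq:interp}
B_{pq}:=\psi_q-\psi_p-\langle G_p,y_q-y_p\rangle\ge b\big(\|y_p-y_q\|^\theta+\|G_p-G_q\|^2\big).
\end{equation}
Then there is $\Psi:\R^n\to\R$ with $b^{-1}$-Lipschitz gradient such that $\nabla\Psi(y_p)=G_p$ for all $p$, and
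\[
\Psi(y')\ge\Psi(y)+\langle\nabla\Psi(y),y'-y\rangle+c\,\omega(\|y'-y\|)\qquad\text{for all }y,y'.
\]
Here $c$ depends only on $b$ and $\theta$.
\end{lemma}

\begin{theorem}[Sharpness of the exponent]\label{thm:whitney}
If $\kappa\le0$, there is a problem with $d_x=1$ that satisfies Assumptions~\ref{A1}--\ref{A3} with $\delta=0$, has a uniformly convex LL of order $\theta$, and obeys
\[
\nabla f(x,y)=0\ \text{ for all $x$ and }y\in S_g(x),\qquad \phi(x)=x\ \text{ for }|x|\le1.
\]
\end{theorem}
\begin{proof}
Here $\theta\ge4$ and $\alpha\le\theta/2$. Take $\zeta,W$ from Lemma~\ref{lem:AW}. For $|s|\le2$, let $y_s=(s,\zeta(s))$, $G_s=(s,0)$ and $\psi_s=s^2/2$. Then $B_{ss'}=(s-s')^2/2$, so \eqref{eq:interp} holds. Let $\Psi$ be the resulting function, and let $\Y$ be a ball containing the curve. For $y=(y_1,y')$, set
\[
g(x,y)=\Psi(y)-\chi_1(x)y_1,\qquad f(x,y)=W(y').
\]
The LL solution is $y_{\chi_1(x)}$, so $\phi=\chi_1$. At distance $D$ from this solution, $|f-\phi|\le CD^{\theta/2}$. This gives both flatness and $\nabla f=0$ at the solution.
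\end{proof}

On this example PBGD-Free never moves $x$. The example also shows that Proposition~\ref{prop:any} fails at $q=1/2$.

\section{Convergence Analysis for PBGD-Free}

Algorithm~\ref{alg} is the fully single-loop method of \cite{source} with a warm-up phase, a normalized UL step, and a stopping test. It keeps one LL vector and never evaluates $\nabla_xg$.

\begin{algorithm}[t]
\caption{PBGD-Free with normalized UL steps}\label{alg}
\begin{algorithmic}[1]
\State\textbf{Inputs:} $x_0$, $y_0\in\Y$; step length $h$; penalty $\gamma$; warm-up length $T_0$; accuracy $\epsilon$
\For{$t=0,1,\dots$}
\State $y_{t+1}=\Proj_\Y\big(y_t-L^{-1}(\nabla_yg(x_t,y_t)+\gamma^{-1}\nabla_yf(x_t,y_t))\big)$
\State $g_t=\nabla_xf(x_t,y_{t+1})$
\If{$t<T_0$} $x_{t+1}=x_t$
\ElsIf{$\|g_t\|\le\epsilon/2$} \Return $\hat x=x_t$
\Else{} $x_{t+1}=x_t-h\,g_t/\|g_t\|$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

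\begin{theorem}[Convergence of PBGD-Free]\label{thm:alg}
Suppose Assumptions~\ref{A1}--\ref{A3} hold and $\kappa>0$. Let $\Delta\ge1$ bound both $\phi(x_0)-\inf\phi$ and $\E(x_0,y_0)$. There are constants $c_1,C_1$ with the following property. For $\epsilon\in(0,1]$ with $\epsilon\ge C_1\epsilon_*$, set
\[
\tau=\epsilon/C_1,\qquad \Lambda=\tfrac\mu8\tau^{2\theta-2},\qquad h=c_1\tau^{2\theta-3},\qquad \gamma\ge\sqrt{L/\Lambda},\qquad T_0=\lceil\Delta/\Lambda\rceil.
\]
Then Algorithm~\ref{alg} stops after $\Oc(\Delta\epsilon^{2-2\theta})$ iterations. With $\rho=\tau^{\theta-1}$, its output satisfies
\begin{equation}\label{eq:out}
|\phi(x')-\phi(\hat x)|\le\epsilon\rho\qquad\text{for all }x'\in B(\hat x,\rho).
\end{equation}
In particular, $\G_1(\hat x)\le\G_\rho(\hat x)\le\epsilon$. If $\delta=0$, then also $\|\nabla\phi(\hat x)\|\le\epsilon$.
\end{theorem}
\begin{proof}
As in two-timescale analyses of gradient descent ascent \cite{lin}, we first show that $y_t$ tracks the LL solutions. We then apply \eqref{eq:env} to blocks of steps, so that its additive error is paid once per block. Throughout, $C_1\ge1$, and the constants $C$ do not depend on $C_1$.

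\textbf{Tracking.} Let $M(y)=\langle\nabla_yg(x_t,y_t),y-y_t\rangle+\frac L2\|y-y_t\|^2$, and let $y^0$ minimize $M$ on $\Y$. The point $y_{t+1}$ minimizes $M+\langle e,\cdot\rangle$ on $\Y$, where $\|e\|\le L/\gamma$. Projections are nonexpansive, so $\|y_{t+1}-y^0\|\le\|e\|/L$. Hence
\[
M(y_{t+1})\le M(y^0)+\|e\|^2/L\le-\mathcal D(x_t,y_t)+\Lambda.
\]
By smoothness, $\E(x_t,y_{t+1})\le\E(x_t,y_t)+M(y_{t+1})$. If $\E(x_t,y_t)\ge\tau^\theta/2$, then $\mathcal D(x_t,y_t)\ge2\Lambda$. Otherwise we use $\mathcal D\ge0$ and $2\Lambda\le\tau^\theta/2$. In both cases,
\[
\E(x_t,y_{t+1})\le\max\{\E(x_t,y_t),\tau^\theta\}-\Lambda.
\]
Thus $\E(x_t,y_t)\le\tau^\theta$ at $t=T_0$. If this holds at time $t$, then $h\le\rho$ and Lemma~\ref{lem:stab} give $\E(x_{t+1},y_{t+1})\le\tau^\theta-\Lambda+Ch\tau$. For small $c_1$, this is at most $\tau^\theta$. Hence $\E(x_t,y_{t+1})\le\tau^\theta$ for all $t\ge T_0$.

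\textbf{Gradient error.} Since $\epsilon_*\le\tau$, the right side of \eqref{eq:env} is at most $C\tau^\theta=C\tau\rho$ when $\|x'-x\|\le\rho$. Subtracting \eqref{eq:env} for two points of $S_g(x)$ shows that their values of $\nabla_xf(x,\cdot)$ differ by at most $C\tau$. Together with Lemma~\ref{lem:stab}, this gives
\begin{equation}\label{eq:gt}
\|g_t-\nabla_xf(x,\bar y)\|\le C\tau\qquad\text{for }t\ge T_0,\ x\in B(x_t,\rho),\ \bar y\in S_g(x).
\end{equation}

\textbf{Descent.} Let $n=\lfloor\rho/h\rfloor$, so that $\rho/2\le nh\le\rho$. If the algorithm makes $n$ UL steps starting at $x_t$, then \eqref{eq:env} and \eqref{eq:gt} give
\[
\phi(x_{t+n})-\phi(x_t)\le-nh(\epsilon/2-C\tau)+C\tau^\theta\le-\tau^\theta
\]
for large $C_1$. The number of iterations is therefore at most $T_0+n(\Delta\tau^{-\theta}+1)=\Oc(\Delta\tau^{2-2\theta})$.

At termination, \eqref{eq:gt} gives $\|\nabla_xf(\hat x,\bar y)\|\le\epsilon/2+C\tau$ for $\bar y\in S_g(\hat x)$. For large $C_1$, Theorem~\ref{thm:env} now yields \eqref{eq:out} and the claim for $\delta=0$.
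\end{proof}

\begin{remark}
The constrained analysis of \cite{source} passes through a bound on the smoothness of $F_\gamma$ that is uniform in $\gamma$. We do not use that bound. It cannot hold when $\phi$ has a kink, as in \cite[Fig.~1]{source}, because $F_\gamma\to\phi$ uniformly. Theorem~\ref{thm:alg} concerns $\phi$ itself and allows the active constraints to change.
\end{remark}

\section{Optimality of the Error Floor}

\subsection{A lower bound for all local algorithms}

A \emph{local algorithm} adaptively chooses queries $(x,y)\in\R^{d_x}\times\Y$, possibly at random, and then outputs any $\hat x\in\R^{d_x}$. A query returns the germs of $f$ and $g$ at $(x,y)$ and the germs of $S_g$, $v$ and $\phi$ at $x$. In other words, two problems give the same answer if these objects agree in a neighborhood of the query. Every derivative that exists is thus available, including the exact hypergradient.

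\begin{theorem}[Optimality of the floor]\label{thm:lower}
Let $\theta>2$ and $1<\alpha\le\theta$. There are $L,\mu,c,C>0$, depending only on $\theta$ and $\alpha$, with the following property. For every $\delta\in(0,1]$ and integer $K\ge2$, there is a finite family of problems, with a common ball $\Y$ and common dimensions
\[
d_x,d_y\le C\delta^{-C}K^{(7\theta-8)/(\theta-2)},
\]
such that:
\begin{enumerate}
\item Each problem satisfies Assumptions~\ref{A1}--\ref{A3}, with $\phi(0)-\inf\phi\le1$ and $\E(0,0)\le1$. Its LL is uniformly convex of order $\theta$ with solutions in the interior of $\Y$, and $\phi$ is locally Lipschitz.
\item For every local algorithm making fewer than $K$ queries, there is a problem in the family on which $\G_1(\hat x)\ge c\,\epsilon_*$ with probability at least $3/4$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:alg} achieves the strong guarantee \eqref{eq:out} at accuracy $C_1\epsilon_*$. Theorem~\ref{thm:lower} rules out even Goldstein stationarity at unit radius below accuracy $c\,\epsilon_*$.

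\begin{remark}[Quadratic growth is the boundary]\label{rem:two}
For $\theta=2$ there is no floor. Indeed, \eqref{eq:env} with a unit step gives $\|\nabla_xf(x,y)\|\le\phi(x)-\inf\phi+C$ for $y\in S_g(x)$. By Lemma~\ref{lem:stab}, $\phi$ is then $C\Delta$-Lipschitz on unit balls centered in the initial sublevel set. The descent method of \cite{davis} therefore reaches any accuracy with a dimension-free number of local queries. For every $\theta>2$, in contrast, Theorem~\ref{thm:lower} with $\delta=1$ shows that a small constant accuracy is already out of reach without flatness.
\end{remark}

\subsection{The hard instance}

The instance has a hidden coordinate along which $\phi$ has slope of order $\epsilon_*$. Near zero, this slope comes from a rescaled Whitney-type curve. Farther out, it comes from $\nabla_xf$, through a term that is switched on by a hidden LL coordinate. Both mechanisms are disabled in a very thin slab, so that local queries cannot detect them. Inside the slab, a steep chain of very small height prevents stationarity. Such a chain is possible because $\theta>2$.

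Recall that we may assume $2\le\alpha\le\theta$. Put $\epsilon=c_*\epsilon_*$, where $c_*\in(0,1)$ is a sufficiently small constant. The following lemma, proved in Appendix~\ref{app:curve}, supplies the curve. It is the source of the exponent $\kappa$.

\begin{lemma}\label{lem:curve}
There are $m\le C/\delta$, a curve $\xi:\R\to\R^m$ with $\xi(0)=0$ and first coordinate $\xi_1(s)=s$, and functions $f_0,U:\R^m\to\R$ such that:
\begin{enumerate}
\item[(a)] $\|\xi(s)-\xi(s')\|^\theta\le C(\epsilon^{\theta-2}|s-s'|^2+|s-s'|^\theta)$.
\item[(b)] $f_0(\xi(s))=\epsilon^\theta\chi_4(s/\epsilon)$ and $U(\xi(s))=s$.
\item[(c)] $f_0$, $\nabla f_0$ and $U$ are $C$-Lipschitz, and $\nabla U$ is $(C/\epsilon)$-Lipschitz.
\item[(d)] With $D=\|u-\xi(s)\|$, we have $|f_0(u)-f_0(\xi(s))|\le C(D^\alpha+\delta)$. If also $|s|\le3\epsilon$ and $D\le\epsilon$, then $\epsilon^{\theta-2}|U(u)-s|^2\le C(D^\alpha+\delta)$.
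\end{enumerate}
\end{lemma}

\noindent\textbf{Parameters and hidden coordinates.} Set
\begin{equation}\label{eq:par}
w=\epsilon^\theta\big(\delta K^{-3/2}\big)^{\theta/(\theta-2)},\qquad a_0=w^{2/\theta},\qquad \sigma=\frac{9\epsilon K^{3/2}w}{a_0}=9\epsilon^{\theta-1}\delta.
\end{equation}
Let $R=C_2K$ and $n=\lceil C_3K^3/w^2\rceil$, with large constants chosen below.

The UL variable is $x\in\R^{K\times n}$. The LL variable is $y=(\eta,y^0,y^1,\dots,y^n)$, with $\eta\in\R$ and blocks $y^j\in\R^m$. The family is indexed by $i_1,\dots,i_K,J\in\{1,\dots,n\}$.

Let $\pi(x)=\chi_R(\|x\|)\,x/\|x\|$. This map is the identity on $B(0,R)$, takes values in $B(0,2R)$, and has first and second derivatives bounded by an absolute constant. Define
\[
z_0=2w,\qquad z_k=\pi(x)_{k,i_k}\quad(1\le k\le K),\qquad \hat z=\chi_2(z_K).
\]

\noindent\textbf{The chain.} Following \cite{carmon}, define
\[
\ell(r,r')=(1-\beta(r))\big(\chi_2(r')+5\sign r\big),\qquad H(x)=\frac1{9K}\sum_{k=1}^K\ell\Big(\frac{z_{k-1}}w,\frac{z_k}w\Big).
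\]
The function $\ell$ is smooth and nondecreasing in both arguments. It vanishes for $|r|\le1$, and $\partial_{r'}\ell=1$ when $|r|\ge2\ge|r'|$. Each $z_k$ occurs in at most two terms, so
\begin{equation}\label{eq:H}
|H|\le1,\qquad \|\nabla H\|\le\frac{C}{w\sqrt K},\qquad \|\nabla^2H\|\le\frac C{w^2}.
\end{equation}

\noindent\textbf{The lower level.} Let $\psi(s)=\frac12\epsilon^{\theta-2}s^2+\frac1\theta|s|^\theta$. Consider indices $p=(j,s)$ with $1\le j\le n$ and $|s|\le4$. Let $y_p\in(\R^m)^{n+1}$ have $\xi(s)$ in blocks $0$ and $j$, and zero elsewhere. Let $G_p$ have $\psi'(s)$ in the first coordinate of block $j$, and zero elsewhere. Put $\psi_p=\psi(s)$.

These data satisfy \eqref{eq:interp} with a constant $b$. If $p=(j,s)$ and $q=(j,s')$, then $B_{pq}$ is the Bregman divergence of $\psi$. It is at least $c(\epsilon^{\theta-2}|s-s'|^2+|s-s'|^\theta)$, which controls $\|y_p-y_q\|^\theta$ by Lemma~\ref{lem:curve}(a). It is also at least $c|\psi'(s)-\psi'(s')|^2$, since $\psi''\le C$ on $[-4,4]$. If $p,q$ have different $j$, then $B_{pq}=B_{po}+B_{oq}$, where $o$ is the common point $s=0$. The triangle inequality then gives \eqref{eq:interp}.

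Let $\Psi$ be given by Lemma~\ref{lem:interp}. It does not depend on the hidden indices. Define
\begin{align}
P(z,s)&=\hub_w(z+s)-\hub_w(z)-\hub_w(s)-zs,\nonumber\\
g(x,y)&=\Psi(y^0,\dots,y^n)+\sum_{j=1}^n\hub_w(y^j_1)+P(\hat z,y_1^J)\nonumber\\
&\qquad+\hub_{2w}\big(w\eta/a_0-wH(x)\big)+(|\eta|-a_0)_+^2.\label{eq:g}
\end{align}
Note that $P(z,s)=0$ when $|z|,|s|\le w/2$. For $|z|\le4$, let $s(z)\in[-4,4]$ solve
\[
\psi'(s(z))=z-\clip_w(z).
\]
Thus $s(z)=0$ for $|z|\le w$. For $|z|>w$, we have $z=Z(s(z))$, where $Z(t):=\psi'(t)+w\sign t$. In all cases,
\begin{equation}\label{eq:z}
|z|\le C(\epsilon+|s(z)|)^{\theta-1}.
\end{equation}

\noindent\textbf{The upper level.} Define
\begin{align}
Q(z,t)&=\epsilon z\big[1-\beta(z/\epsilon)\beta(t/\epsilon)\big]+\int_0^tZ(r)\beta'(r/\epsilon)\,dr,\label{eq:Q}\\
f(x,y)&=f_0(y^0)+Q\big(\hat z,U(y^J)\big)+\sigma\eta+\tfrac\lambda2\|x\|^2.\label{eq:f}
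\end{align}
Here $\lambda=c_0\epsilon/16$, with $c_0$ from Lemma~\ref{lem:Phi} below. The integral in \eqref{eq:Q} cancels $\partial_tQ$ at the LL solution. The last term of \eqref{eq:f} is needed only to handle algorithms that move far from the origin. Finally, let $\Y$ be the ball centered at $0$ with radius $2+\sup_p\|y_p\|\le C$.

\subsection{Proof of the lower bound}

We prove three lemmas before completing the argument. The first verifies the assumptions.

\begin{lemma}\label{lem:class}
The problem \eqref{eq:g}, \eqref{eq:f} satisfies Assumptions~\ref{A1} and~\ref{A2}, and its LL is uniformly convex of order $\theta$. The LL solution is $y^*(x)=(a_0H(x),\,y_{(J,s(\hat z))})$. Moreover,
\[
|f(x,y)-\phi(x)|\le C\big(\|y-y^*(x)\|^\alpha+\delta\big),\qquad \partial_tQ(z,s(z))=0\quad(|z|\le4).
\]
\end{lemma}
\begin{proof}
\textbf{Smoothness.} The function $P$ has a $C$-Lipschitz gradient, and its arguments are bounded. The term containing $H$ has a $C$-Lipschitz gradient by \eqref{eq:H}, because $|\hub_{2w}'|\le2w$ and $w\le a_0$. The first derivatives of $Q$ are at most $C\epsilon$, and its second derivatives are at most $C$. Together with Lemmas~\ref{lem:interp} and~\ref{lem:curve}(c), this gives Assumption~\ref{A1}.

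\textbf{Convexity and solution.} The term $-\hub_w(y_1^J)$ in $P$ cancels against the sum in \eqref{eq:g}. So the first line of \eqref{eq:g} is $\Psi$ plus a convex function. The second line has second derivative in $\eta$ equal to $a_0^{\theta-2}$ for $|\eta|<a_0$, and at least $2$ almost everywhere else. On $\Y$ this is at least $c|\eta|^{\theta-2}$. Hence $g(x,\cdot)$ is uniformly convex of order $\theta$ on $\Y$, and Lemma~\ref{lem:cvx} gives Assumption~\ref{A2}.

At the stated point, with $s=s(\hat z)$, the derivative in $y_1^J$ is $\psi'(s)+\clip_w(\hat z+s)-\hat z=0$. All other derivatives in $y$ vanish as well, so this point is the solution.

\textbf{Flatness.} Lemma~\ref{lem:curve}(d) handles $f_0$, and $\sigma\eta$ varies by at most $C\delta$ on $\Y$. It remains to treat $Q$. Fix $z$ and put $s=s(z)$. We have
\[
\partial_tQ(z,t)=\beta'(t/\epsilon)\big[Z(t)-z\beta(z/\epsilon)\big],
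\]
which vanishes unless $\epsilon<|t|<2\epsilon$.

Suppose $|s|\le3\epsilon$. By \eqref{eq:z}, $|z|\le C\epsilon^{\theta-1}\le\epsilon$ for small $c_*$, so $\beta(z/\epsilon)=1$. For $\epsilon<|t|<2\epsilon$, we claim that $|Z(t)-z|\le C\epsilon^{\theta-2}|t-s|$. If $ts>0$, this follows from $z=Z(s)$ and $\psi''\le C\epsilon^{\theta-2}$ on $[-3\epsilon,3\epsilon]$. Otherwise $|t-s|\ge\epsilon$ and $|Z(t)|+|z|\le C\epsilon^{\theta-1}$. Integrating gives
\begin{equation}\label{eq:Qflat}
|Q(z,t)-Q(z,s)|\le C\epsilon^{\theta-2}|t-s|^2\qquad\text{for all }t,\text{ if }|s|\le3\epsilon.
\end{equation}
It follows that $\partial_tQ(z,s(z))=0$ for every $z$.

Now let $t=U(u)$ and $D=\|u-\xi(s)\|\le C$. Then $|t-s|\le C_UD$, where $C_U\ge1$ is a Lipschitz constant of $U$. There are three cases.
\begin{itemize}
\item If $D\le\epsilon/C_U$ and $|s|\le3\epsilon$, use \eqref{eq:Qflat} and Lemma~\ref{lem:curve}(d).
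\item If $D\le\epsilon/C_U$ and $|s|>3\epsilon$, then $Q(z,t)=Q(z,s)$.
\item If $D>\epsilon/C_U$, the integral in \eqref{eq:Q} changes by at most $C\epsilon^\theta\le CD^\theta$. The other term changes only if $\min\{|s|,|t|\}\le2\epsilon$. In that case $|s|\le CD$, and by \eqref{eq:z} the change is at most $\epsilon|z|\le CD^\theta$.
\end{itemize}
Since $D^\theta\le CD^\alpha$, the proof is complete.
\end{proof}

By Lemma~\ref{lem:class}, the hyperobjective is
\begin{equation}\label{eq:phi}
\phi(x)=\Phi(\hat z)+\sigma a_0H(x)+\tfrac\lambda2\|x\|^2,\qquad \Phi(z):=\epsilon^\theta\chi_4(s(z)/\epsilon)+Q(z,s(z)).
\end{equation}

\begin{lemma}\label{lem:Phi}
The function $\Phi$ is nondecreasing and $C\epsilon$-Lipschitz on $[-4,4]$. There is a constant $c_0\in(0,1]$ such that $\Phi'(z)\ge c_0\epsilon$ for $|z|>w$.
\end{lemma}
\begin{proof}
For $|z|\le w$ we have $\Phi=0$. For $|z|>w$, the identity $\partial_tQ(z,s(z))=0$ gives, with $s=s(z)$,
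\[
\Phi'(z)=\frac{\epsilon^{\theta-1}\chi_4'(s/\epsilon)}{\psi''(s)}+\epsilon\big[1-\beta(z/\epsilon)\beta(s/\epsilon)\big]-z\beta'(z/\epsilon)\beta(s/\epsilon).
\]
Each of the three terms, taken with its sign, lies in $[0,C\epsilon]$. The first is at least $c\epsilon$ when $|s|\le3\epsilon$. The second equals $\epsilon$ when $|s|\ge2\epsilon$.
\end{proof}

\begin{lemma}\label{lem:nonstat}
If $C_2$ is large enough, then $\G_1(x)\ge c\epsilon$ at every $x$ with $|z_K|<w/2$.
\end{lemma}
\begin{proof}
Suppose first that $\|x\|>R-1$. By \eqref{eq:par}, \eqref{eq:H} and Lemma~\ref{lem:Phi}, the first two terms of $\phi$ are $C\epsilon K$-Lipschitz. On $B(x,1)$, the quadratic term has slope at least $\lambda(R-2)$ along $x/\|x\|$. This proves the claim for large $C_2$.

Now suppose $\|x\|\le R-1$, so that $\pi$ is the identity on $B(x,1)$. Let $j\in\{0,\dots,K-1\}$ be the smallest index with $\|(z_{j+1},\dots,z_K)\|\le3$. Let $e_k$ be the unit vector of the entry $(k,i_k)$, and put
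\[
u=e_K+K^{-1/2}\sum_{k>j}e_k,\qquad \|u\|\le2.
\]
Take $x'\in B(x,1)$, with hidden coordinates $z'_k$. The first two terms of $\phi$ are nondecreasing in each of these coordinates. We show that their slope along $u$ is at least $c_0\epsilon$.

If $|z'_K|>2w$, this follows from Lemma~\ref{lem:Phi}, because $|z'_K|\le2$ and $\chi_2$ is the identity there.

Otherwise, there is $k_0$ with $j\le k_0<K$ and $|z'_{k_0}|\ge2w$. For $j=0$, take $k_0=0$. For $j\ge1$, minimality of $j$ gives $\|(z'_j,\dots,z'_K)\|>2\ge2w\sqrt K$, so some entry exceeds $2w$ in magnitude. Let $k>k_0$ be the first index with $|z'_k|\le2w$. Then $k>j$ and $|z'_{k-1}|\ge2w$. Hence the derivative of $\sigma a_0H$ along $e_k$ is at least $\sigma a_0/(9Kw)=\epsilon\sqrt K$. This contributes at least $\epsilon$ along $u$.

Finally, $|\langle x',u\rangle|\le2\|(z'_{j+1},\dots,z'_K)\|\le8$. Thus $\langle\nabla\phi,u\rangle\ge c_0\epsilon-8\lambda=c_0\epsilon/2$ almost everywhere on $B(x,1)$. Since $\phi$ is Lipschitz on this ball, $\G_1(x)\ge c_0\epsilon/4$.
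\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By \eqref{eq:phi} and \eqref{eq:g}, $\phi(0)-\inf\phi\le C$ and $\E(0,0)\le w^2$. Multiplying $f$ by a small constant, Lemma~\ref{lem:class} gives the first claim. When $\alpha<2$, we apply the construction to $(\bar\delta,2)$ and use the converse part of Lemma~\ref{lem:up}. The dimensions $d_x=Kn$ and $d_y=1+m(n+1)$ satisfy the stated bound by \eqref{eq:par}.

Draw $i_1,\dots,i_K,J$ independently and uniformly. We may assume that the algorithm makes exactly $K-1$ queries, and we regard $(\hat x,0)$ as query $K$. Call query $t$ \emph{good} if
\[
|z_k|<w/2\ \text{ for all }k\ge t,\qquad\text{and}\qquad\|y^J\|<w/2.
\]

Define the $t$-th truncated problem by deleting $P$ and $Q$ and keeping only the first $t$ terms of $H$. It depends only on $i_1,\dots,i_t$. Near a good query, all deleted terms vanish; for $Q$, note that $|\hat z|<\epsilon$ and $|U(y^J)|\le C_Uw<\epsilon$. For nearby $x$ we also have $s(\hat z)=0$, so both problems have the LL solution $(a_0H(x),0)$ and the same $v$ and $\phi$. Hence the true and truncated problems give the same answer to a good query.

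Consider the simulated run in which query $t$ is answered by the $t$-th truncated problem. In this run, query $t$ is independent of $i_t,\dots,i_K,J$. At most $16R^2/w^2$ entries of $\pi(x)$ have magnitude at least $w/2$. At most $C/w^2$ blocks of $y\in\Y$ have norm at least $w/2$. So the probability that some query is not good is at most
\[
\frac{K(16R^2+C)}{nw^2}\le\frac14
\]
for large $C_3$. If all simulated queries are good, induction on $t$ shows that the true run coincides with the simulated one. Lemma~\ref{lem:nonstat} then gives $\G_1(\hat x)\ge c\,\epsilon_*$. Averaging over the family yields a fixed problem on which this has probability at least $3/4$.
\end{proof}

\section{Conclusions}

Flatness compensates for lower-level degeneracy exactly when $\theta<2\max\{\alpha,2\}$. In this range, PBGD-Free reaches accuracy $\Oc(\delta^\kappa)$. For every $\theta>2$, no dimension-free method improves on the floor $\epsilon_*$ by more than a constant factor, whatever local information it uses. In the worst case, value functions and hypergradients remove the error floor only under quadratic growth.

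Several questions remain. We have not shown that the iteration count $\epsilon^{2-2\theta}$ is optimal for $\theta>2$, and we have not optimized the dimension in Theorem~\ref{thm:lower}. Our hard instances have Lipschitz gradients but no uniform higher-order smoothness, so smoother classes may have smaller floors. We have also not treated constraints that couple $x$ and $y$.

\appendix
\section{Proof of Lemma~\ref{lem:interp}}\label{app:interp}

We construct the conjugate of $\Psi$. Adding \eqref{eq:interp} for $(p,q)$ and $(q,p)$ gives $2b\|G_p-G_q\|\le\|y_p-y_q\|$. Define the affine functions
\[
A_p(G)=\langle G,y_p-bG_p\rangle-\psi_p+\tfrac b2\|G_p\|^2.
\]
The slopes of $A_p$ and $A_q$ differ by at most $\frac32\|y_p-y_q\|$, and
\[
A_p(G_p)-A_q(G_p)=B_{pq}-\tfrac b2\|G_p-G_q\|^2\ge b\|y_p-y_q\|^\theta.
\]
By Young's inequality, there is $M=M(b,\theta)$ such that $A_q\le A_p+M\|\cdot-G_p\|^{\theta'}$ for all $p,q$. Let $V_0$ be the convex envelope of $\inf_p\{A_p+M\|\cdot-G_p\|^{\theta'}\}$. Then
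\[
A_p\le V_0\le A_p+M\|\cdot-G_p\|^{\theta'},
\]
so $V_0$ is finite and $\nabla V_0(G_p)=y_p-bG_p$.

Since $\theta'\le2$, the parallelogram law and concavity give $\|G+e\|^{\theta'}+\|G-e\|^{\theta'}\le2\|G\|^{\theta'}+2\|e\|^{\theta'}$. An upper bound on second differences is preserved by infima. It is also preserved by convex envelopes, by translating every point of a convex combination by $\pm e$. Hence $V:=V_0+\frac b2\|\cdot\|^2$ is $b$-strongly convex, has $\nabla V(G_p)=y_p$, and satisfies
\begin{equation}\label{eq:second}
V(G+e)+V(G-e)-2V(G)\le2M\|e\|^{\theta'}+b\|e\|^2.
\end{equation}

Let $\Psi=V^*$. Then $\nabla\Psi$ is $b^{-1}$-Lipschitz and $\nabla\Psi(y_p)=G_p$. Fix $y$ and put $G=\nabla\Psi(y)$, so that $y\in\partial V(G)$. Inserting $V(G-e)\ge V(G)-\langle y,e\rangle$ into \eqref{eq:second} bounds $V(G+e)$ from above. Therefore
\[
\Psi(y')\ge\langle G+e,y'\rangle-V(G+e)\ge\Psi(y)+\langle G+e,y'-y\rangle-2M\|e\|^{\theta'}-b\|e\|^2.
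\]
Take $e$ in the direction of $y'-y$, with length $c\min\{D^{\theta-1},D\}$, where $D=\|y'-y\|$ and $c$ is small. This gives the claimed inequality.\qed

\section{Proof of Lemma~\ref{lem:curve}}\label{app:curve}

Write $u=(u_1,u')$ and $t=t(s):=\chi_4(s/\epsilon)\in[-8,8]$. Note that $|t(s)-t(s')|\le|s-s'|/\epsilon$.

\textbf{Case 1: $\theta\ge4$.} With $\zeta,W$ from Lemma~\ref{lem:AW}, set
\[
\xi(s)=(s,\epsilon\zeta(t)),\qquad f_0(u)=\epsilon^\theta W(u'/\epsilon),\qquad U(u)=\epsilon W(u'/\epsilon)+u_1-\epsilon\,t(u_1).
\]
Properties (a)--(c) follow directly from Lemma~\ref{lem:AW}. For (d), boundedness of $W$ gives
\[
|f_0(u)-f_0(\xi(s))|=\epsilon^\theta|W(u'/\epsilon)-t|\le C\epsilon^\theta\min\{1,(D/\epsilon)^{\theta/2}\}.
\]
If $2\alpha\le\theta$, this is at most $C\epsilon^\theta(D/\epsilon)^\alpha\le CD^\alpha$. If $2\alpha>\theta$, Young's inequality gives
\[
(\epsilon D)^{\theta/2}\le D^\alpha+\epsilon^{1/\kappa}\le D^\alpha+\delta.
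\]
If $|s|\le3\epsilon$ and $D\le\epsilon$, then $|u_1|\le4\epsilon$, and so $U(u)-s=\epsilon(W(u'/\epsilon)-t)$. Hence $\epsilon^{\theta-2}|U(u)-s|^2\le C\epsilon^\theta|W(u'/\epsilon)-t|$, which we have just bounded.

\textbf{Case 2: $2<\theta<4$.} Here $\kappa>0$, and we use a curve along which at most two coordinates of $u'$ move at a time. Put
\[
\delta_0=\epsilon^{1/\kappa}=c_*^{1/\kappa}\delta,\qquad a=\delta_0^{1/\alpha},\qquad N=\epsilon^\theta/\delta_0=(\epsilon/a)^{\theta/2}.
\]
From $2\le\alpha\le\theta<4$ we get $\delta_0\le a^2$, $a\le\epsilon$ and $1\le N\le(\epsilon/a)^2$. Index the coordinates of $u'$ by the integers $|j|\le8N+1$, so that $m\le C/\delta$. Let $\varsigma$ be an antiderivative of $r\mapsto(1-|r|)_+$. Set $U(u)=u_1$ and
\begin{align*}
\xi(s)&=\Big(s,\ \big(a[\clip_1(Nt-j)-\clip_1(-j)]\big)_j\Big),\\
f_0(u)&=\delta_0\sum_j\Big[\varsigma\big(u'_j/a+\clip_1(-j)\big)-\varsigma(-j)\Big].
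\end{align*}

For (a), let $r=N|t(s)-t(s')|$. The $u'$-part of $\xi(s)-\xi(s')$ has $\ell_\infty$-norm at most $a\min\{r,2\}$ and $\ell_1$-norm at most $2ar$. Its squared Euclidean norm is thus at most $4a^2\min\{r^2,r\}\le4a^2r^{4/\theta}$. Its norm to the power $\theta$ is therefore at most
\[
Ca^\theta N^2|t(s)-t(s')|^2=C\epsilon^\theta|t(s)-t(s')|^2\le C\epsilon^{\theta-2}|s-s'|^2.
\]

For (b), use $\varsigma\circ\clip_1=\varsigma$ and $\sum_j\varsigma'(Nt-j)=1$. These give $f_0(\xi(s))=\delta_0Nt=\epsilon^\theta t$.

For (c), $\nabla f_0$ is Lipschitz with constant $\delta_0/a^2\le1$, and $\|\nabla f_0\|^2\le CN\delta_0^2/a^2\le C\epsilon^\theta$.

For (d), at most two partial derivatives of $f_0$ are nonzero at $\xi(s)$, so $\|\nabla f_0(\xi(s))\|\le2\delta_0/a$. Since $\alpha\ge2$,
\[
|f_0(u)-f_0(\xi(s))|\le C\delta_0\big(D/a+D^2/a^2\big)\le C\delta_0\big(1+(D/a)^\alpha\big)\le C(\delta+D^\alpha).
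\]
Finally, $\epsilon^{\theta-2}=\delta_0N/\epsilon^2\le\delta_0/a^2$. Hence $\epsilon^{\theta-2}|U(u)-s|^2\le\delta_0D^2/a^2$, which obeys the same bound.\qed

\end{document}
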